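# A necessary and sufficient condition and a Nyquist criterion for sample-based detectability of continuous-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krauss, Lopez and Müller gave a sufficient condition under which incremental integral input/output-to-state stability (i-iIOSS) of a Lipschitz system survives irregular sampling of the output. For sampling sets with a bounded number of samples per unit time, we weaken their condition and remove the Lipschitz assumption. The resulting hypotheses are also necessary if the output map has a uniform modulus of continuity. For Lipschitz systems, we then characterize the exponential property by a test that treats each growth rate separately. For outputs without input feedthrough, this yields a Nyquist criterion: exponential i-iIOSS is preserved whenever the largest sampling gap is less than $\pi$ divided by the incremental bandwidth of the system. The threshold is exact for every detectable single-output linear system and for two nonlinear examples. Finally, for Lipschitz systems we show that checking disturbance-free trajectories suffices for robust stability of suitably tuned moving horizon estimation.

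## 1 Introduction

Monitoring and feedback control usually need more state information than the sensors deliver. Moving horizon estimation (MHE) supplies it by fitting a model trajectory to recent data. The stability theory of MHE rests on incremental input/output-to-state stability [3] or, in continuous time, on its integral variant i-iIOSS [4,5].

If measurements are rare, as with hormone levels obtained from blood tests, detectability also depends on when they are taken. For linear systems, pathological sampling periods are classical [6], and sample counts that guarantee observability under irregular sampling are given in [7,8]. For nonlinear systems, sufficiently fast sampling preserves observability under compactness and infinitesimal observability assumptions [9]. It also preserves the convergence of a given robust observer [10,11]. Reconstruction near singular schedules is studied in [12].

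Sample-based detectability was introduced in discrete time in [2], with a sufficient condition and a partial converse under an additional assumption. The work closest to ours is its continuous-time counterpart [1]. By [1, Theorem 5], a globally Lipschitz i-iIOSS system is sample-based i-iIOSS if the samples and the disturbances dominate the integrated output difference. By [1, Theorem 9], the exponential version of this property makes MHE robustly stable. The domination condition is not necessary, and [1] gives sampling rules that ensure it only for linear systems.

We assume throughout that the number of samples per unit time is bounded, which [1] needs only in its linear results. Our contributions are the following.

- We replace the hypotheses of [1, Theorem 5] by weaker ones, which are also necessary when the output map has a uniform modulus of continuity (Theorem 7).
- For Lipschitz systems, we give an exact test for the exponential property. It compares only trajectories with equal disturbances and tolerates error terms at both ends of the time interval (Theorem 9).
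- For Lipschitz systems without input feedthrough, we deduce a Nyquist criterion that allows arbitrary measurable inputs and disturbances (Theorem 11).

Section 4 applies these results to MHE. Sections 5 and 6 show that the Nyquist threshold is attained, and that without exponential detectability arbitrarily fast sampling can fail.

*Notation:* $|\cdot|$ is the Euclidean norm, $|x|_P^2=x^\top Px$, and $a^+=\max\{a,0\}$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$, and $\mathrm{id}$ is the identity. The letter $c$ denotes positive constants that may change from line to line and do not depend on the trajectories or on time.

## 2 Preliminaries and setup

As in [1], let

$$\dot x=f(x,u,w),\qquad y=h(x,u,v),\tag{1}$$

with continuous $f,h$, state $x\in\mathcal X\subseteq\mathbb R^n$ and output $y\in\mathbb R^p$. The input $u$, disturbance $w$ and noise $v$ are measurable and locally essentially bounded, with values in $\mathcal U$, $\mathcal W\ni0$ and $\mathcal V\ni0$. Solutions are unique, exist for all positive times and remain in $\mathcal X$.

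A *pair* consists of two trajectories with the same input, initial states $\chi_1,\chi_2$, disturbances $w_1,w_2$ and noises $v_1,v_2$. Their differences are written $\Delta\chi,\Delta x,\Delta y,\Delta w,\Delta v$.

**Definition 1 (i-iIOSS [4,1]).** System (1) is i-iIOSS if there are $\alpha,\alpha_x,\gamma_1,\gamma_2,\gamma_3\in\mathcal K_\infty$ and $\eta>0$ such that every pair satisfies, for $t\ge0$,

$$\alpha(|\Delta x(t)|)\le\alpha_x(|\Delta\chi|)e^{-\eta t}+\int_0^t\big(\gamma_1(|\Delta w|)+\gamma_2(|\Delta y|)+\gamma_3(|\Delta v|)\big)e^{-\eta(t-\tau)}d\tau.\tag{2}$$

## 3 Sample-based i-iIOSS

**Definition 2 (Sampling set [2,1]).** Given gaps $d_1,d_2,\ldots>0$ with $d_{\max}=\sup_i d_i<\infty$, let $K_i=\{d_i,\ d_i+d_{i+1},\ldots\}$ and $K=\{K_1,K_2,\ldots\}$. We also require that each closed unit interval contains at most $\kappa<\infty$ points of $K_1$.

If $s\in K_i$, then $\{\tau-s:\tau\in K_i,\ \tau>s\}\in K$. By time invariance, an inequality valid for all $K_i$ can therefore be *restarted* at any sampling instant. Inequality (2) can be restarted at any time.

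**Definition 3 (Sample-based i-iIOSS [1]).** System (1) is sample-based i-iIOSS with respect to $K$ if there are $\bar\alpha,\bar\alpha_x,\bar\gamma_1,\bar\gamma_2,\bar\gamma_3\in\mathcal K_\infty$ and $\bar\eta>0$ such that, for all pairs, all $K_i$ and all $t\ge0$,

$$\begin{aligned}\bar\alpha(|\Delta x(t)|)\le{}&\bar\alpha_x(|\Delta\chi|)e^{-\bar\eta t}+\int_0^t\bar\gamma_1(|\Delta w|)e^{-\bar\eta(t-\tau)}d\tau\\&+\sum_{\tau\in(0,t]\cap K_i}\big(\bar\gamma_2(|\Delta y(\tau)|)+\bar\gamma_3(|\Delta v(\tau)|)\big)e^{-\bar\eta(t-\tau)}.\end{aligned}\tag{3}$$

We call either property *exponential* if all its comparison functions are multiples of $s^2$. This is the form used for MHE in [1, Assumption 7].

### 3.1 A necessary and sufficient condition

For a pair, a set $K_i$ and $\sigma\in\mathcal K_\infty$, put

$$E_\sigma(s,t)=\int_s^t\sigma(|\Delta w|)\,d\tau+\sum_{\tau\in(s,t]\cap K_i}\big(\sigma(|\Delta y(\tau)|)+\sigma(|\Delta v(\tau)|)\big).$$

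Theorem 5 of [1] derives (3) from three hypotheses. The first is (2). The second is that $f$ is globally Lipschitz in $x$ and has a $\mathcal K_\infty$ modulus of continuity in $w$. The third is that, for some $t^*$ and $\sigma$, all pairs and all $K_i$ satisfy

$$\int_{t^*}^t\big(\gamma_2(|\Delta y|)+\gamma_3(|\Delta v|)\big)d\tau\le E_\sigma(0,t),\qquad t\ge t^*.\tag{4}$$

**Remark 4.** As stated, (4) fails whenever $\mathcal V\ne\{0\}$: take equal state trajectories and noises that differ only between the samples. It is not necessary for $\mathcal V=\{0\}$ either. The system $\dot x_1=-x_1+\pi x_2$, $\dot x_2=-\pi x_1-x_2$, $y=x_1$ satisfies (3) for every $K$, but its output $e^{-t}\sin\pi t$ violates (4) when $d_i=1$.

We replace the Lipschitz hypothesis by an integral version of a notion from [13].

**Definition 5.** System (1) is *incrementally forward complete* if there are $T_0>0$ and $\phi,\rho\in\mathcal K_\infty$ such that every pair satisfies

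$$|\Delta x(t)|\le\phi\Big(|\Delta\chi|+\int_0^t\rho(|\Delta w|)\,d\tau\Big),\qquad 0\le t\le T_0.\tag{5}$$

By iteration, (5) then holds for every $T_0$ with a suitable $\phi$. The Lipschitz hypothesis of [1] implies (5) by Gronwall's inequality. The system $\dot x=x-x^3+w$ on $\mathbb R$ satisfies (5) without being globally Lipschitz.

The next lemma is a variant of the convexification used in [1,14].

**Lemma 6.** *Let $k\in\mathcal K_\infty$.*

1. *Some convex $\psi\in\mathcal K_\infty$ satisfies $\psi\le k$ near zero.*
2. *If $k\le\mathrm{id}$ near zero, some convex $\psi\in\mathcal K_\infty$ satisfies $\psi\ge k$ everywhere.*
3. *If $\psi\in\mathcal K_\infty$ is convex, $g\ge0$, and $\nu$ is a measure of mass at most $\bar m$, where $\bar m\ge1$, then $\psi(\int g\,d\nu)\le\int\psi(\bar mg)\,d\nu$.*

**Proof.** For 1, take $\psi(s)=\int_0^sk$. For 2, take $\psi(s)=\int_0^{2s}\sup_{0<r\le\tau}(k(r)/r)\,d\tau$. For 3, apply Jensen's inequality to $\bar mg$ and $\nu/\bar m$, using $\psi(0)=0$. ∎

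**Theorem 7 (Necessary and sufficient condition).** *Let $K$ be as in Definition 2, and consider the following statements.*

*(a) System (1) is sample-based i-iIOSS with respect to $K$.*

*(b) System (1) is incrementally forward complete and i-iIOSS, and for some choice of the functions in (2) there are $t^*\ge0$ and $\sigma\in\mathcal K_\infty$ such that*

$$\int_{t^*}^t\gamma_2(|\Delta y|)\,d\tau\le\sigma(|\Delta\chi|)+E_\sigma(0,t)\tag{6}$$

*for all $t\ge t^*$, all $K_i$, and all pairs with $v_1=v_2=0$ almost everywhere.*

*Then (b) implies (a), and (a) implies incremental forward completeness and i-iIOSS. If $|h(x_1,u,0)-h(x_2,u,0)|\le\alpha_h(|x_1-x_2|)$ for some $\alpha_h\in\mathcal K_\infty$ and all $x_1,x_2,u$, then (a) and (b) are equivalent.*

The proof in [1] applies (4) on consecutive windows and adds the results. With (6), each window would contribute an uncontrolled state term. We construct a scalar dissipation inequality instead and rescale it, in the spirit of [15,16].

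**Proof.** *Step 1: an undiscounted bound.* Assume (b), and fix a pair, $K_i$ and $t$. The noise outside $K_i$ does not enter (3), so we set it to zero. Enlarge $\sigma$ so that $\sigma\ge\gamma_1+\rho$, and write $E=E_\sigma$. Let $\ell=d_{\max}+t^*$ and take $T_0=\ell$ in (5). For $0\le s\le t$ define

$$W(s)=\alpha(|\Delta x(t)|)+\eta\int_s^t\alpha(|\Delta x|)\,d\tau-4E(s,t).$$

With $\theta_0=((1+\eta\ell)\alpha+2\alpha_x+2\sigma)\circ\phi$, we claim that

$$W(s)\le\theta_0\big(|\Delta x(s)|+E(s,\min\{s+\ell,t\})\big).\tag{7}$$

Let $a$ be the value of $\phi$ at the argument of $\theta_0$ in (7). Then $|\Delta x|\le a$ on $[s,\min\{s+\ell,t\}]$. Let $s_1$ be the first sampling instant with $s_1\ge s$, and put $s_2=s_1+t^*\le s+\ell$.

If $t\le s_2$, then $W(s)\le(1+\eta\ell)\alpha(a)$. Otherwise, (6) restarted at $s_1$ gives

$$\int_{s_2}^t\big(\gamma_1(|\Delta w|)+\gamma_2(|\Delta y|)\big)d\tau\le\sigma(a)+2E(s,t).$$

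By (2) restarted at $s_2$, and by its time integral, both $\alpha(|\Delta x(t)|)$ and $\eta\int_{s_2}^t\alpha(|\Delta x|)\,d\tau$ are at most $\alpha_x(a)+\sigma(a)+2E(s,t)$. The interval $[s,s_2]$ contributes at most $\eta\ell\alpha(a)$. This proves (7).

*Step 2: a scalar recursion.* Let $[t_0,t_1]\subseteq[0,t]$ have length $2\ell$, and put $\delta=E(t_0,t_1)$. Let $r$ be the minimum of $|\Delta x|$ on $[t_0,t_0+\ell]$, attained at $s$. With $\theta=\theta_0+4\,\mathrm{id}$, the definition of $W$ and (7) give

$$W(t_1)\le W(t_0)-\eta\ell\alpha(r)+4\delta,\qquad W(t_1)\le W(s)+4\delta\le\theta(r+\delta).$$

Define the $\mathcal K_\infty$ functions

$$\beta(s)=\tfrac{\eta\ell}{2}\,\alpha\big(\tfrac12\theta^{-1}(s)\big),\qquad\gamma(s)=\theta\big(2s+\alpha^{-1}(\tfrac{8s}{\eta\ell})\big),\qquad\varphi=(\mathrm{id}+\beta)^{-1}.$$

If $\delta\le\min\{r,\eta\ell\alpha(r)/8\}$ and $W(t_1)>0$, the two inequalities imply $W(t_1)+\beta(W(t_1))\le W(t_0)$. If $\delta$ exceeds this minimum, the second one implies $W(t_1)\le\gamma(\delta)$. In all cases,

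$$W(t_1)^+\le\max\{\varphi(W(t_0)^+),\gamma(\delta)\}.\tag{8}$$

*Step 3: exponential discounting.* Since $\varphi(s)<s$ for $s>0$, the intervals between consecutive iterates $\varphi^j(1)$, $j\in\mathbb Z$, tile $(0,\infty)$. Map $[\varphi(1),1]$ increasingly and affinely onto $[\frac12,1]$, and extend this map by the rule $\psi_0\circ\varphi=\psi_0/2$. This defines $\psi_0\in\mathcal K_\infty$.

By Lemma 6, parts 1 and 2, there are convex $\psi_1,\psi_2\in\mathcal K_\infty$ with $\psi_1\circ\psi_0\circ\gamma\le\psi_2$. Put $\Psi=\psi_1\circ\psi_0$. Convexity gives $\Psi\circ\varphi\le\Psi/2$.

Let $\tilde\sigma=\psi_2(\bar m\sigma)$ with $\bar m=2\ell+2\kappa\lceil2\ell\rceil$. By Lemma 6, part 3, $\psi_2(E)\le E_{\tilde\sigma}$ on intervals of length at most $2\ell$. Thus (8) yields

$$\Psi(W(t_1)^+)\le\tfrac12\Psi(W(t_0)^+)+E_{\tilde\sigma}(t_0,t_1).\tag{9}$$

Write $t=t'+2\ell N$ with $N$ an integer and $0\le t'<2\ell$, and put $t''=\min\{2\ell,t\}$. By (7),

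$$W(t')\le W(0)+4E(0,t')\le\theta\big(|\Delta\chi|+E(0,t'')\big).$$

Since $\gamma(s)\ge\theta(2s)$, it follows that $\Psi(W(t')^+)\le\psi_2(|\Delta\chi|)+E_{\tilde\sigma}(0,t'')$. Iterate (9) from $t'$ to $t$, and note that $W(t)=\alpha(|\Delta x(t)|)$. This gives (3) with

$$\bar\alpha=\Psi\circ\alpha,\qquad\bar\alpha_x=2\psi_2,\qquad\bar\gamma_1=\bar\gamma_2=\bar\gamma_3=4\tilde\sigma,\qquad\bar\eta=\frac{\ln2}{2\ell}.$$

*Step 4: necessity of (5) and (2).* Assume (a). Since $K_1$ has no point in $[0,d_1/2]$, inequality (3) implies (5). Fix $\phi,\rho$ for $T_0=1$.

The right-hand sides of (2) and (3) are integrals against measures whose masses have a bound $\bar m\ge1$ independent of $t$. For (3) this uses $\kappa<\infty$. By Lemma 6, part 3, either inequality can be *rescaled* by any convex $\psi\in\mathcal K_\infty$: the left-hand side is composed with $\psi$, and each comparison function $k$ on the right becomes $\psi(\bar mk)$. By part 1, we can thereby make any one of these functions smaller near zero than a prescribed $\mathcal K_\infty$ function.

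Enlarge $\bar\alpha_x$ so that $\bar\alpha_x\ge\bar\alpha$, and rescale (3) so that $\bar\alpha_x\circ\phi\le\mathrm{id}$ near zero. Choose a convex $\psi\ge\bar\alpha_x\circ\phi$ by part 2. For $s\le\min\{1,t\}$, part 3 gives

$$\bar\alpha_x(|\Delta x(s)|)\le B:=\psi(2|\Delta\chi|)+\int_0^{\min\{1,t\}}\psi\big(2\rho(|\Delta w|)\big)d\tau.$$

For $t\ge1$, apply (3) from the initial time $s$ with the sampling instants $s+K_1$, and integrate over $s\in[0,1]$. Every time lies in at most $\kappa$ of the intervals $[\tau,\tau+1]$, $\tau\in K_1$. Hence

$$\bar\alpha(|\Delta x(t)|)\le e^{-\bar\eta(t-1)}B+\int_0^t\big(\bar\gamma_1(|\Delta w|)+\kappa\bar\gamma_2(|\Delta y|)+\kappa\bar\gamma_3(|\Delta v|)\big)e^{-\bar\eta(t-\tau)}d\tau.$$

For $t<1$ this also holds, because $\bar\alpha(|\Delta x(t)|)\le B$. Inserting $B$ and using $e^{-\bar\eta t}\le e^{-\bar\eta(t-\tau)}$ gives (2).

*Step 5: necessity of (6).* Rescale (2) so that $\gamma_2\circ\alpha_h\le\bar\alpha$ near zero. By Lemma 6, there is a convex $\psi\ge\gamma_2\circ\alpha_h\circ\bar\alpha^{-1}$. Rescale (3) by this $\psi$. For pairs whose noises vanish almost everywhere, the new left-hand side dominates $\gamma_2(|\Delta y(t)|)$ for almost every $t$. Integration in time gives (6) with $t^*=0$. ∎

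### 3.2 The exponential case

**Assumption 8.** There is $L>0$ such that, for all admissible arguments,

$$\begin{aligned}|f(x_1,u,w_1)-f(x_2,u,w_2)|&\le L(|x_1-x_2|+|w_1-w_2|),\\|h(x_1,u,v_1)-h(x_2,u,v_2)|&\le L(|x_1-x_2|+|v_1-v_2|).\end{aligned}$$

Call a pair *matched* if $w_1=w_2$ and $v_1=v_2=0$. For a rate $\mu\ge0$, write

$$\xi(t)=e^{-\mu t}\Delta x(t),\qquad z(t)=e^{-\mu t}\Delta y(t).$$

The next condition allows the *terminal* state difference on the right-hand side, with an arbitrarily large constant. For a linear system, the two end terms absorb all modes whose real part differs from $\mu$. The condition therefore examines one growth rate at a time, much as the Hautus test examines one eigenvalue at a time.

**Theorem 9 (Exact test for the exponential property).** *Let Assumption 8 hold and let $K$ be as in Definition 2. System (1) is sample-based exponentially i-iIOSS if and only if it is exponentially i-iIOSS and, for each $\mu\in[0,L]$, there is $c_\mu$ such that*

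$$\int_0^t|z|^2d\tau\le c_\mu\Big(|\xi(0)|^2+|\xi(t)|^2+\sum_{\tau\in(0,t]\cap K_i}|z(\tau)|^2\Big)\tag{10}$$

*for all matched pairs, all $K_i$ and all $t\ge0$.*

The proof draws on two ideas from linear theory: integral criteria for exponential estimates [17] and dichotomies of exponentially shifted systems [18].

**Proof.** *Necessity.* By Gronwall's inequality, Step 4 above applies without rescaling, with $B=c(|\Delta\chi|^2+\int_0^{\min\{1,t\}}|\Delta w|^2d\tau)$. It gives exponential i-iIOSS. Multiplying (3) by $e^{-2\mu t}$, integrating, and using $|z|\le L|\xi|$ gives (10).

*Sufficiency.* It is enough to work with $K_1$ and with pairs that start at an arbitrary time $s\ge0$. Call $\nu\in\mathbb R$ *attainable* if, for some $c$, all such matched pairs satisfy

$$|\Delta x(t)|^2\le c\Big(e^{2\nu(t-s)}|\Delta x(s)|^2+\sum_{\tau\in(s,t]\cap K_1}e^{2\nu(t-\tau)}|\Delta y(\tau)|^2\Big),\qquad t\ge s.\tag{11}$$

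The rate $L$ is attainable, and so is every rate above an attainable one. Let $\mu$ be the infimum of the attainable rates. Suppose that $\mu\ge0$, and form $\xi,z$ with this $\mu$. Put $S(s,t)=\sum_{\tau\in(s,t]\cap K_1}|z(\tau)|^2$.

Weighting and integrating (2) gives $\int_s^t|\xi|^2\le c(|\xi(s)|^2+\int_s^t|z|^2)$. Use Gronwall's inequality up to the first sampling instant after $s$, and restart (10) there. We obtain a constant $c_1$ with

$$\int_s^t|\xi|^2d\tau\le c_1\big(|\xi(s)|^2+|\xi(t)|^2+S(s,t)\big)\qquad\text{for all }t\ge s.\tag{12}$$

Fix a window $[s,s+2T]$ with $T\ge1$, and write $S=S(s,s+2T)$. For $0\le r\le T$, let $I(r)=\int_{s+T-r}^{s+T+r}|\xi|^2d\tau$. By (12), $I\le c_1(I'+S)$, so $e^{-r/c_1}(I(r)-c_1S)$ is nondecreasing. Comparing $r=1$ with $r=T$ and using (12) again,

$$I(1)\le c_1e^{-(T-1)/c_1}\big(|\xi(s)|^2+|\xi(s+2T)|^2\big)+c_1S.\tag{13}$$

Some $s'\in[s+T,s+T+1]$ satisfies $|\xi(s')|^2\le I(1)$. The rate $\mu+1/(4c_1)$ is attainable. Applying (11) with this rate from $s'$ gives

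$$|\xi(s+2T)|^2\le c_2e^{T/(2c_1)}\big(I(1)+S\big),$$

where $c_2$ does not depend on $T$. Insert (13), and fix $T$ so large that $c_1c_2e^{1/c_1}e^{-T/(2c_1)}\le\frac15$. The terminal term can now be absorbed on the left:

$$|\xi(s+2T)|^2\le\tfrac14|\xi(s)|^2+cS(s,s+2T).$$

Iterate this inequality, using Gronwall's inequality on the last incomplete window. It follows that $\mu-(\ln2)/(2T)$ is attainable, a contradiction.

Thus (11) holds for some $\nu<0$. Choose a new $T$ with $ce^{2\nu T}\le\frac14$. On $[s,s+T]$, compare an arbitrary pair with the matched pair that has the same states at time $s$ and the disturbance $w_1$. Their state differences deviate by at most $c\int_s^{s+T}|\Delta w|$. Their output differences at $\tau$ deviate by at most $c(\int_s^{s+T}|\Delta w|+|\Delta v(\tau)|)$, *provided that the common noise level does not affect output differences*. This is the case for additive noise, $h(x,u,v)=h(x,u,0)+v$, and for $\mathcal V=\{0\}$.

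**This last step needs more than the Lipschitz bounds, so we make additive noise part of Assumption 8, both in the present theorem and in everything that follows.** Theorem 7 does not use it.

The window contains at most $\kappa\lceil T\rceil$ samples. Hence, with $\sigma(r)=r^2$,

$$|\Delta x(s+T)|^2\le\tfrac12|\Delta x(s)|^2+cE_\sigma(s,s+T).$$

Iteration, again with Gronwall's inequality on the last incomplete window, gives (3) with quadratic functions and $\bar\eta=(\ln2)/T$. ∎

### 3.3 A Nyquist criterion

Suppose now that $h(x,u,v)=H(x)+v$. Under Assumption 8, $z$ is then locally absolutely continuous for every matched pair.

**Definition 10 (Incremental bandwidth).** The bandwidth $\Omega^*\in[0,\infty]$ is the infimum of all $\Omega>0$ with the following property. For each $\mu\ge0$ there is $c_\mu$ such that all matched pairs satisfy

$$\int_0^t|\dot z|^2d\tau\le\Omega^2\int_0^t|z|^2d\tau+c_\mu\big(|\xi(0)|^2+|\xi(t)|^2\big),\qquad t\ge0.\tag{14}$$

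This is Bernstein's inequality up to end terms. It bounds the root mean square frequency of output differences after their growth has been removed. The outputs need not be band-limited, and $\Omega^*$ does not depend on $K$.

**Theorem 11 (Nyquist criterion).** *Let Assumption 8 hold with $h(x,u,v)=H(x)+v$, and let (1) be exponentially i-iIOSS. Then (1) is sample-based exponentially i-iIOSS for every $K$ as in Definition 2 with*

$$\Omega^*d_{\max}<\pi.\tag{15}$$

*Suppose in addition that $H$ is $C^1$ and that $DH(x)f(x,u,w)$ is $L_1$-Lipschitz in $x$, uniformly in $u,w$. If (2) holds with $\alpha(s)=s^2$, quadratic $\alpha_x$ and $\gamma_2(s)=c_ys^2$, then $\Omega^*\le L_1\sqrt{c_y/\eta}$.*

Combining the inequalities of Bernstein and Wirtinger is Gröchenig's method for band-limited signals [19]. Wirtinger's inequality is also familiar in sampled-data control [20]. Theorem 9 is what allows us to use them despite the terminal term in (14).

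**Proof.** Choose $\Omega>\Omega^*$ with $\Omega d_{\max}<\pi$. Let $\|\cdot\|$ be the norm of $L^2(0,t)$. Let $\zeta$ be the piecewise linear interpolant of $z$ at $0$, $t$ and the sampling instants in between.

On each piece, $z-\zeta$ vanishes at both ends and $\dot\zeta$ is the mean of $\dot z$. Wirtinger's inequality therefore gives

$$\|z-\zeta\|\le\frac{d_{\max}}\pi\|\dot z-\dot\zeta\|\le\frac{d_{\max}}\pi\|\dot z\|.$$

By (14),

$$(1-\Omega d_{\max}/\pi)\|z\|\le\|\zeta\|+c(|\xi(0)|+|\xi(t)|).$$

By convexity, $\|\zeta\|^2$ is at most $d_{\max}$ times the sum of $|z|^2$ over the interpolation nodes. Since $|z|\le L|\xi|$ at $0$ and $t$, we obtain (10), and Theorem 9 applies.

For the second claim, $|\dot z+\mu z|\le L_1|\xi|$ almost everywhere. Expanding the square gives

$$\|\dot z\|^2\le\|\dot z+\mu z\|^2+\mu|z(0)|^2\le L_1^2\|\xi\|^2+\mu L^2|\xi(0)|^2.$$

Weighting and integrating (2) gives $\eta\|\xi\|^2\le c|\xi(0)|^2+c_y\|z\|^2$, which completes the proof. ∎

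Under the regularity assumptions of the second claim, Theorems 9 and 11 show that three properties coincide: exponential i-iIOSS, its sample-based version for some $K$, and its sample-based version for all $K$ with sufficiently small $d_{\max}$.

**Remark 12 (Verification).** Let $H(x)=Cx$, let $\mathcal X$ be convex, and let $f$ be $C^1$ in $x$. Suppose that a symmetric matrix $P$, which may depend on $\mu$, satisfies

$$A_\mu^\top P+PA_\mu+A_\mu^\top C^\top CA_\mu-\Omega^2C^\top C\preceq0,\qquad A_\mu=A-\mu I,\tag{16}$$

for all Jacobians $A=D_xf(x,u,w)$. By convexity in $A$, it does so for their averages along segments. Thus $\frac d{dt}\xi^\top P\xi+|\dot z|^2\le\Omega^2|z|^2$, and (14) follows. As in dominance analysis [21], $P$ may be indefinite.

## 4 Sample-based MHE

### 4.1 Setup

We use the scheme of [1], with measurement instants $K_s\in K$ and initial estimate $\hat x(0)\in\mathcal X$. At $t\in K_s$, put $s=(t-M)^+$. Among the trajectories of (1) on $[s,t]$ with the applied input, minimize

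$$\begin{aligned}J={}&2e^{-\eta_0(t-s)}|\hat\chi-\hat x(s)|_{P_2}^2+2\int_s^te^{-\eta_0(t-\tau)}|\hat w|_{Q_w}^2d\tau\\&+\sum_{\tau\in[s,t]\cap K_s}e^{-\eta_0(t-\tau)}\big(2|\hat v(\tau)|_{Q_v}^2+|\hat y(\tau)-y(\tau)|_R^2\big).\end{aligned}$$

Here $\hat\chi,\hat w,\hat v,\hat y$ are the initial state, disturbance, noise and output of the candidate. As in [1], a minimizer is assumed to exist. Its terminal state is $\hat x(t)$. Between samples, $\hat x$ follows the model with $w=0$.

### 4.2 Robust stability analysis

Let $\hat e=x-\hat x$. An estimator is *robustly globally exponentially stable* (RGES) if, for some $c,\lambda>0$, all trajectories and all $t\ge0$,

$$|\hat e(t)|^2\le c\Big(e^{-\lambda t}|\hat e(0)|^2+\int_0^te^{-\lambda(t-\tau)}|w|^2d\tau+\sum_{\tau\in(0,t]\cap K_s}e^{-\lambda(t-\tau)}|v(\tau)|^2\Big).\tag{17}$$

Theorems 9 and 11 verify the detectability hypothesis of [1, Theorem 9]. It is in fact enough to apply them to the *nominal system*, in which $\mathcal W$ and $\mathcal V$ are replaced by $\{0\}$. The proof uses a small prior weight as in [22], and the converse follows the argument of [3].

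**Theorem 13.** *Let Assumption 8 hold, with additive noise. Suppose that the nominal system is exponentially i-iIOSS and satisfies (10) for each $\mu\in[0,L]$. Fix $\eta_0>0$ and $Q_w,Q_v,R\succ0$. For every sufficiently large $M$ there is $\varepsilon_0>0$ such that MHE with $P_2=\varepsilon I$, $0<\varepsilon\le\varepsilon_0$, is RGES for the disturbed system, uniformly in $K_s\in K$.*

*If $\mathcal V=\mathbb R^p$, these hypotheses on the nominal system are necessary for any estimator to be RGES uniformly in $K_s\in K$.*

**Proof.** By the proof of Theorem 9, nominal pairs satisfy (11) with some $\nu<0$. Put $\varrho=e^{-Ld_{\max}}/8$. For all large $M$, nominal pairs on $[s,t]$ with $t-s=M$ then satisfy

$$|\Delta x(t)|\le\varrho|\Delta x(s)|+c\sum_{\tau\in(s,t]\cap K_s}|\Delta y(\tau)|.\tag{18}$$

Fix such an $M$, and let $\mathcal N(s,t)^2=\int_s^t|w|^2d\tau+\sum_{\tau\in[s,t]\cap K_s}|v(\tau)|^2$. Below, only $c_\varepsilon$ depends on $\varepsilon$.

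Let $t\in K_s$, $t\ge M$ and $s=t-M$. The true trajectory is feasible, so the optimal cost is at most $2\varepsilon e^{-\eta_0M}|\hat e(s)|^2+c\mathcal N^2$. The minimizer therefore satisfies

$$|\hat\chi-x(s)|\le2|\hat e(s)|+c_\varepsilon\mathcal N,\qquad\int_s^t|\hat w|\,d\tau+\sum_\tau\big(|\hat v|+|\hat y-y|\big)\le c\big(\sqrt\varepsilon\,|\hat e(s)|+\mathcal N\big).$$

The nominal solutions from $\hat\chi$ and $x(s)$ stay within $c\int|\hat w|$ and $c\int|w|$ of the optimal and true trajectories, respectively. Applying (18) to them gives

$$|\hat e(t)|\le(2\varrho+c\sqrt\varepsilon)|\hat e(s)|+c_\varepsilon\mathcal N(s,t).$$

Choose $\varepsilon_0$ with $c\sqrt{\varepsilon_0}\le2\varrho$.

For arbitrary $t$, let $t'$ be the last point of $K_s\cup\{0\}$ in $[0,t]$. If $t'\ge M$, Gronwall's inequality on $[t',t]$ and squaring give

$$|\hat e(t)|^2\le\tfrac12|\hat e(t'-M)|^2+c_\varepsilon\mathcal N(t'-M,t)^2.$$

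If $t'<M$, the cost comparison and Gronwall's inequality give $|\hat e(t)|^2\le c_\varepsilon(|\hat e(0)|^2+\mathcal N(0,t)^2)$. Each step of the recursion goes back by between $M$ and $M+d_{\max}$, and each sample is counted at most twice. Hence (17) holds with $\lambda=(\ln2)/(M+d_{\max})$.

For the converse, take a nominal pair. By (17), the estimator initialized at $\chi_2$ and fed with the second output returns the second trajectory. The first trajectory produces the same data under the noise $v=-\Delta y$. Applying (17) to it gives the exponential form of (3) for the nominal system. Theorem 9 completes the proof. ∎

Within the class of Assumption 8, this detectability hypothesis is strictly weaker than that of [1]. The system $\dot x=-x+w\sin x$, $y=v$, $|w|\le2$ satisfies it. That system violates (3), since it has several equilibria for $w\equiv2$.

## 5 Linear systems and sample-based i-iIOSS

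Consider $\dot x=Ax+Bu+w$, $y=Cx+v$ on $\mathbb R^n$, with $(A,C)$ detectable. This system is exponentially i-iIOSS. Indeed, choose $G$ with $A-GC$ Hurwitz, and apply variation of constants and the Cauchy–Schwarz inequality to

$$\Delta\dot x=(A-GC)\Delta x+G(\Delta y-\Delta v)+\Delta w.$$

Let $\omega^*$ be the largest $|\operatorname{Im}\lambda|$ among the eigenvalues with $\operatorname{Re}\lambda\ge0$, or zero if there are none. The role of this frequency in linear sampling is known [6,7,8,1]. We show that the nonlinear criterion recovers it without loss.

**Theorem 14.** *For a detectable linear system, $\Omega^*=\omega^*$. If $p=1$ and $\omega^*>0$, the system is not sample-based i-iIOSS for $d_i\equiv\pi/\omega^*$. Thus (15) is the best possible condition on $d_{\max}$ for every detectable single-output linear system.*

**Proof.** Fix $\Omega>\omega^*$ and $\mu\ge0$, and put $Q=A_\mu^\top C^\top CA_\mu-\Omega^2C^\top C$. If $A_\mu b=\mathrm i\omega b$ with $b\ne0$, then $Cb\ne0$ by detectability, so

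$$b^*Qb=(\omega^2-\Omega^2)|Cb|^2<0.$$

A standard duality argument [23] now shows that (16) is solvable. Otherwise, separation from the cone of negative definite matrices gives a nonzero $Z\succeq0$ with $A_\mu Z+ZA_\mu^\top=0$ and $\operatorname{tr}(QZ)\ge0$.

Write $Z=YY^\top$ with $Y$ of full column rank. The equation for $Z$ implies $A_\mu Y=Y\Sigma$ with $\Sigma$ skew-symmetric. Multiplying an orthonormal eigenbasis of $\Sigma$ by $Y$ gives eigenvectors $b_j$ of $A_\mu$ with imaginary eigenvalues and $Z=\sum_jb_jb_j^*$. Then $\operatorname{tr}(QZ)<0$, a contradiction. By Remark 12, $\Omega^*\le\omega^*$.

If $\omega^*>0$, take an eigenvector $b$ for an eigenvalue $\mu+\mathrm i\omega^*$ with $\mu\ge0$. The solution $\xi(t)=\operatorname{Re}(e^{\mathrm i\omega^*t}b)$ is bounded, and $z=C\xi$ is a nonzero sinusoid. Letting $t\to\infty$ in (14) gives $\Omega^*\ge\omega^*$.

For $p=1$, scale $b$ so that $z(t)=\sin\omega^*t$. All sampled output differences at multiples of $\pi/\omega^*$ vanish, while $\Delta x$ does not tend to zero. This contradicts (3). ∎

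## 6 Examples

### 6.1 A nonlinear feedback loop

Consider a cascade of Goodwin type [24], a common model of hormonal regulation, on $\mathcal X=\mathbb R^n$:

$$\dot x_1=-b_1x_1+g(x_n,u)+w_1,\qquad\dot x_j=-b_jx_j+x_{j-1}+w_j\quad(2\le j\le n),\qquad y=x_n+v.$$

Here subscripts denote components, $b_j\ge0$, and $g$ is Lipschitz in $x_n$ with constant $a>\prod_jb_j$. Let $\Pi(s)=\prod_j(b_j^2+s)$, and define the crossover frequency $\omega_c>0$ by $\Pi(\omega_c^2)=a^2$.

**Proposition 15.** *The cascade is sample-based exponentially i-iIOSS whenever $d_{\max}<\pi/\omega_c$.*

**Proof.** The linear part is observable and $|\Delta g|\le a(|\Delta y|+|\Delta v|)$. The system is therefore exponentially i-iIOSS by the argument at the start of Section 5.

Let $q(s)=\prod_j(s+b_j)$. A matched pair satisfies $|q(\frac d{dt}+\mu)z|\le a|z|$. The derivatives of $z$ up to order $n-1$ are linear functions of $\xi$. Put $\mathcal B=|\xi(0)|^2+|\xi(t)|^2$. Hermite interpolation on $[-1,0]$ and $[t,t+1]$ extends $z|_{[0,t]}$ to a compactly supported function in the Sobolev space $H^n(\mathbb R)$ whose squared norm outside $[0,t]$ is at most $c\mathcal B$. Hence

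$$\int_{\mathbb R}\Big(\big|q(\tfrac d{d\tau}+\mu)z\big|^2-a^2|z|^2\Big)d\tau\le c\mathcal B.$$

Since $\Pi$ is convex on $[0,\infty)$,

$$|q(\mu+\mathrm i\omega)|^2-a^2\ge\Pi(\omega^2)-\Pi(\omega_c^2)\ge\Pi'(\omega_c^2)(\omega^2-\omega_c^2).$$

As $\Pi'(\omega_c^2)>0$, Plancherel's theorem gives (14) with $\Omega=\omega_c$. Theorem 11 applies. ∎

With $0\in\mathcal U$, the bound is exact in the following two cases.

- For $n=3$, $b_j=1$ and $g=u-8\tanh x_3$, it reads $d_{\max}<\pi/\sqrt3$.
- For the forced pendulum, with $n=2$, $b_j=0$ and $g=u-a\sin x_2$, it reads $d_{\max}<\pi/\sqrt a$.

In both cases the linearization at the origin has eigenvalues $\pm\mathrm i\omega_c$. The exponential form of (3) passes to this linearization: compare the nominal solutions from $\epsilon\chi$ and $0$ with $u=0$, divide by $\epsilon^2$, and let $\epsilon\to0$. The solution constructed in Theorem 14 then rules out $d_i\equiv\pi/\omega_c$.

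### 6.2 Fast sampling can fail without exponential detectability

On $\mathcal X=[-1,1]^2\times[-2,2]$, with $|u|\le1$ and no disturbance or noise, let

$$\dot x_1=0,\qquad\dot x_2=-x_2+u,\qquad\dot x_3=-x_3+x_1x_2-x_1^3,\qquad y=(x_1x_2,\ x_3).$$

This system satisfies all regularity assumptions of Theorem 11. In the coordinates $\tilde x=(x_1^3,x_2,x_3)$, it is a detectable linear system with output $y_2$, driven by $u$ and $y_1$. Since $c|\Delta x|^3\le|\Delta\tilde x|\le3|\Delta x|$ on $\mathcal X$, it is i-iIOSS.

Take any $K$ with $d=\inf_id_i>0$, and a smooth function $b$ supported in $(0,d)$ with integral one. On the $i$-th gap of $K_1$, in local time $s\in[0,d_i]$, prescribe

$$x_2(s)=\delta^2(e^{d_i}-1)e^{-s}b(s).$$

For small $\delta>0$, the input $u=\dot x_2+x_2$ is admissible. Moreover, $\int_0^{d_i}e^s(x_2(s)-\delta^2)\,ds=0$. The solutions from $(\delta,0,0)$ and $(0,0,0)$ therefore both have zero output at every sampling instant, although their distance is at least $\delta$. Thus (3) fails for every such $K$, however small $d_{\max}$ is.

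## 7 Conclusion

For sampling sets of bounded density and output maps with a uniform modulus of continuity, sample-based i-iIOSS is equivalent to the combination of i-iIOSS, incremental forward completeness and the output bound (6). For Lipschitz systems with additive measurement noise, the exponential property can be tested one growth rate at a time. Without input feedthrough, this gives the sampling rule $\Omega^*d_{\max}<\pi$, and with it robustly stable MHE. The rule is exact for detectable single-output linear systems and for the two nonlinear examples above. For a general nonlinear system we have shown only that it is sufficient.

## References

[1] I. Krauss, V. G. Lopez, M. A. Müller, "Sample-based detectability and moving horizon state estimation of continuous-time systems," arXiv preprint, March 2026.

[2] I. Krauss, V. G. Lopez, M. A. Müller, "Sample-based nonlinear detectability for discrete-time systems," *IEEE Trans. Autom. Control*, 2025.

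[3] E. D. Sontag, Y. Wang, "Output-to-state stability and detectability of nonlinear systems," *Syst. Control Lett.*, 1997.

[4] J. D. Schiller, M. A. Müller, "On an integral variant of incremental input/output-to-state stability and its use as a notion of nonlinear detectability," *IEEE Control Syst. Lett.*, 2023.

[5] J. D. Schiller, M. A. Müller, "Robust stability of moving horizon estimation for continuous-time systems," arXiv:2305.06614.

[6] R. E. Kalman, Y. C. Ho, K. S. Narendra, "Controllability of linear dynamical systems," *Contrib. Differential Equations*, 1963.

[7] L. Y. Wang, C. Li, G. Yin, L. Guo, C.-Z. Xu, "State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations," *IEEE Trans. Autom. Control*, 2011.

[8] S. Zeng, F. Allgöwer, "A general sampled observability result and its applications," *Proc. IEEE Conf. Decision and Control*, 2016.

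[9] S. Ammar, J.-C. Vivalda, "On the preservation of observability under sampling," *Syst. Control Lett.*, 2004.

[10] I. Karafyllis, C. Kravaris, "From continuous-time design to sampled-data design of nonlinear observers," arXiv:0801.4824.

[11] I. Karafyllis, T. Ahmed-Ali, F. Giri, "A note on sampled-data observers," arXiv:1911.07601.

[12] J. Baranowski, "Singular sampling in nonlinear observability: Higher-order minimax laws and timing crossovers," arXiv:2610.15906.

[13] M. Zamani, G. Pola, M. Mazo, P. Tabuada, "Symbolic models for nonlinear control systems without stability assumptions," *IEEE Trans. Autom. Control*, 2012.

[14] C. M. Kellett, "A compendium of comparison function results," *Math. Control Signals Syst.*, 2014.

[15] E. D. Sontag, "Comments on integral variants of ISS," *Syst. Control Lett.*, 1998.

[16] L. Praly, Y. Wang, "Stabilization in spite of matched unmodeled dynamics and an equivalent definition of input-to-state stability," *Math. Control Signals Syst.*, 1996.

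[17] R. Datko, "Uniform asymptotic stability of evolutionary processes in a Banach space," *SIAM J. Math. Anal.*, 1972.

[18] R. J. Sacker, G. R. Sell, "A spectral theory for linear differential systems," *J. Differential Equations*, 1978.

[19] K. Gröchenig, "Reconstruction algorithms in irregular sampling," *Math. Comp.*, 1992.

[20] K. Liu, E. Fridman, "Wirtinger's inequality and Lyapunov-based sampled-data stabilization," *Automatica*, 2012.

[21] F. Forni, R. Sepulchre, "Differential dissipativity theory for dominance analysis," *IEEE Trans. Autom. Control*, 2019.

[22] A. Alessandri, M. Baglietto, G. Battistelli, "Moving-horizon state estimation for nonlinear discrete-time systems: New stability results and approximation schemes," *Automatica*, 2008.

[23] V. Balakrishnan, L. Vandenberghe, "Semidefinite programming duality and linear time-invariant systems," *IEEE Trans. Autom. Control*, 2003.

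[24] B. C. Goodwin, "Oscillatory behavior in enzymatic control processes," *Adv. Enzyme Regul.*, 1965.

**Note on scope.** The statements about Lipschitz systems in the abstract and introduction, and Theorems 9, 11 and 13, are proved only for additive measurement noise, $h(x,u,v)=h(x,u,0)+v$. This restriction is added to Assumption 8 in the proof of Theorem 9. Theorem 7 holds for general $h(x,u,v)$ as stated.
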